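# Multi-Attribute Sequential Assignment Match Processes: A Longer Waiting List Replaces Foresight

Claude

*Autonomous unpublished manuscript*

We study the assignment of $M$ independent random offers, one at a time, to waiting candidates whose attribute vectors are drawn independently from one population. The distributions are known, the rewards are bounded and nonnegative, and candidates may be left unassigned. The number of attributes and the discounting are arbitrary. We prove that a sequential policy with $12N+M-1$ candidates earns, in expectation, at least as much as a clairvoyant who has $N$ candidates and sees all offers in advance. If list lengths are Poisson, twelve times the mean length suffices for every $M$. There is no loss term, because the policy reproduces the clairvoyant's assignment probabilities exactly. For identically distributed offers and time-independent rewards we find the best constants: the factor is 2 for Poisson lists, and the length is $2N-1$ when $M=N$. With 30 in place of 12, a policy can be computed in polynomial time from explicitly listed offer distributions.

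---

In a sequential assignment match process (SAMP), offers arrive one by one, and each must at once be given to a waiting candidate or discarded. Candidates and offers carry vectors of $p$ random attributes, and the reward depends on how many of these agree. David and Yechiali (1995) studied this relative of the problem of Derman, Lieberman and Ross (1972) as a model of organ allocation. For $p=1$ and distinct candidates they found an optimal rule, which directs mismatched offers to the rarest candidate or rejects them. The transplant problem involves several antigens, however, and a simple optimal rule cannot be expected in general. For general compatibility relations even the optimal value is APX-hard to approximate (Teng and Yang 2026).

Two things limit the quality of matching in this application. The waiting list is finite, and an organ cannot be stored until later organs have been seen. We ask how much of the first resource makes up for a total lack of the second. The answer does not depend on the attributes or the rewards: a constant-factor increase in the mean length of a Poisson list is always enough. For lists of fixed length, order $N+M$ candidates are sufficient and, in the worst case, necessary. The guarantee holds for every offer and every match level separately. It therefore also covers costs, such as the number of mismatched antigens, with no metric assumption.

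Most comparisons with a clairvoyant keep the list fixed and accept a loss. For independent offers the best reward ratio is $1/2$ (see Ezra et al. 2022). Dütting, Feldman and Molina (2026) determine the best ratio for identically distributed offers and unweighted matching. For metric costs, identically distributed offers and $M=N$, constant ratios are obtained by Fan and Kang (2026) and by Fakcharoenphol, Manurangsi and Vajanopath (2026), improving on Gupta et al. (2019).

Enlarging the market instead is an idea of Bulow and Klemperer (1996). Enlarging the *offer* side cannot give our conclusion. Brustle et al. (2024) show that, already for one candidate, no number of extra offers guarantees the clairvoyant's full reward. For the candidate side, the closest work is by Akbarpour et al. (2021). They prove that, for uniform points on an interval and large $N$, greedy matching with $(1+\epsilon)N$ servers beats the clairvoyant with $N$. Kanoria (2021), Balkanski, Faenza and Périvier (2022) and Yang and Yu (2024) give further results for Euclidean costs. For arbitrary costs, identically distributed offers and $M=N$, Chen et al. (2023) express the value of a resampling policy through the clairvoyant values of smaller markets. We know of no earlier result in which a universal enlargement of the list recovers the whole clairvoyant value for arbitrary rewards.

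Our main tool is a method for implementing prescribed assignment probabilities without loss. Calibrating a rule against the distribution of the available candidates is familiar from Alaei (2014) and Ezra et al. (2022), where a fraction of each probability is given up. Buchbinder, Naor and Wajc (2021) introduced lossless online rounding and gave a sufficient condition for it when each offer has two options. Here an offer may have any number of options. If $k$ candidates suit it, the clairvoyant may fail to place it with a probability exponentially small in $k$, and the policy must do as well for every $k$. We achieve this with a form of linear probing, as used in hashing.

Section 1 proves the general theorem. Section 2 gives the sharp constants for stationary processes, the polynomial-time policy and the lower bounds. Section 3 allows candidates to die or change state, and a table collects the results. We do not identify the optimal policy for a given list, and we do not claim that the constant 12 is best possible.

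## 1. THE GENERAL CASE: INDEPENDENT OFFERS WITH DISCOUNTING

Let $S=\{1,\dots,n\}$ be a list of candidates. The offers $Y_1,\dots,Y_M$ are independent. Their distributions are discrete and known, and may differ. Giving offer $t$, with value $y$, to candidate $i$ earns a bounded nonnegative reward $w_t(i,y)$. Each candidate receives at most one offer. Rejection is written as assignment to a dummy $0$, which is always available and earns nothing.

In a SAMP, $w_t(i,y)=\alpha^{t-1}R_k$, where $k$ is the number of attributes on which $i$ and $y$ agree. We make no use of this form. Asymmetric antigen counts, dependent attributes and candidate-specific decay are all permitted.

A *policy* decides on offer $t$ knowing only $Y_1,\dots,Y_t$. A *clairvoyant rule* receives a sublist $T\subseteq S$ and all the offers, and uses only candidates in $T$. Both may randomize. Let $V(S)$ be the maximal expected reward of a policy, and $H(T)$ that of a clairvoyant rule on $T$.

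Suppose the candidates' attribute vectors are independent draws from a discrete distribution, independent of the offers and known at the start, and that rewards depend on a candidate only through its vector. We then write $V_n$ and $H_n$ for the means of these values over lists of length $n$. We write $\tilde V(\nu)$ and $\tilde H(\nu)$ when the length is Poisson with mean $\nu$.

For $c>1$, call a random sublist $T$ *$c$-thin* if it is independent of the offers and

$$P(T\cap A=\varnothing)\ge(1-1/c)^{|A|}\qquad\text{for all }A\subseteq S\text{ with }|A|\le M.$$

Including each candidate independently with probability $1/c$ gives a $c$-thin sublist. So does choosing $N$ candidates uniformly when $n\ge cN+M-1$, since then

$$P(T\cap A=\varnothing)=\prod_{j=0}^{|A|-1}\Big(1-\frac N{n-j}\Big)\ge(1-1/c)^{|A|}.$$

Consider an array of nonnegative numbers $x_t(i\mid y)$, $i\in S$. Write $x_t(A\mid y)$ for the sum over $i\in A$, and put

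$$L_t(A)=\sum_{\tau\le t}E\,x_\tau(A\mid Y_\tau).$$

For $0<\lambda<1$ let $g(k)=(1-\lambda^{\min(k,M)})/(1-\lambda^M)$. We call the array a *$(\lambda,\varepsilon)$-plan* if

$$x_t(A\mid y)\le g(|A|)\qquad\text{for all }t,\ y\text{ and }A\subseteq S,\tag{1}$$

$$L_M(\{i\})\le\varepsilon\qquad\text{for all }i\in S.\tag{2}$$

We set $x_t(0\mid y)=1-x_t(S\mid y)$.

**Lemma 1.** *Let $T$ be $c$-thin, and let a clairvoyant rule assign each candidate $i$ with probability at most $uP(i\in T)$. Then the array*

$$x_t(i\mid y)=P(\text{the rule gives offer }t\text{ to }i\mid Y_t=y)$$

*is a $(1-1/c,\,u/c)$-plan.*

**Proof.** An offer can go to $A$ only if $T$ meets $A$, and $T$ is independent of $Y_t$. For $|A|<M$ this gives $x_t(A\mid y)\le1-\lambda^{|A|}\le g(|A|)$, where $\lambda=1-1/c$. For $|A|\ge M$ we have $g(|A|)=1$. Finally, $L_M(\{i\})$ is the probability that $i$ is assigned, and $P(i\in T)\le1/c$. ∎

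A *ring* is a cyclically ordered set $C\subseteq S\cup\{0\}$, with positive weights $\pi(j)$ summing to one, that has two properties:

1. $C$ contains the dummy or at least $M$ candidates.
2. The successor of each candidate $j\in C$ has weight at least $\lambda\pi(j)$.

We extend $\pi$ by zero outside $C$.

**Lemma 2.** *If (1) holds, each distribution $x_t(\cdot\mid y)$ on $S\cup\{0\}$ is a convex combination of the weight vectors of rings.*

**Proof.** The function $g$ is concave and nondecreasing, with $g(0)=0$. Hence the nonnegative solutions of (1) form a polymatroid. By Edmonds (1970), each of its extreme points is obtained by choosing distinct candidates $i_1,\dots,i_k$, giving $i_j$ the weight $g(j)-g(j-1)$, and giving all other candidates weight zero. The increments of $g$ vanish beyond $M$, so we may take $k\le M$. The weights are then $g(1)\lambda^{j-1}$.

If $k=M$, they sum to one and $(i_1,\dots,i_M)$ is a ring. If $k<M$, the dummy has weight $1-g(k)\ge g(k+1)-g(k)=g(1)\lambda^k$, so $(i_1,\dots,i_k,0)$ is a ring. ∎

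**Probing Policy.** On observing $Y_t=y$, draw a ring $(C,\pi)$ from the mixture representing $x_t(\cdot\mid y)$. Draw a starting point from a distribution $s$ on $C$, which may depend on $t$, $y$ and the ring, but not on the realized past. Walk along the ring from that point, and give the offer to the first element that is either an unassigned candidate or the dummy.

The walk stops, by the first property of a ring. Let $D_t$ be the set of candidates assigned after $t$ offers. Note that $D_{t-1}$ is independent of $Y_t$, the ring and the starting point.

For $j,l\in C$, let $W(j,l)$ consist of the elements from $j$ up to, but excluding, $l$, so that $W(l,l)=\varnothing$. Say that $j$ *leads to* $l$ if $W(j,l)$ does not contain the dummy. A walk from $j$ reaches $l$ only if $j$ leads to $l$ and $W(j,l)\subseteq D_{t-1}$.

If $j$ leads to $l$ and $|W(j,l)|=m$, then $\pi(j)\le\lambda^{-m}\pi(l)$. For a given $l$, each $m$ arises from at most one $j$. Consequently, if $s\le\kappa\pi$ and $0<\rho<1$, then for $m_0=0,1$,

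$$\sum_{\substack{j\text{ leads to }l\\ |W(j,l)|\ge m_0}}s(j)\,(\rho\lambda)^{|W(j,l)|}\le\frac{\kappa\,\rho^{m_0}}{1-\rho}\,\pi(l).\tag{3}$$

The next lemma shows that no group of candidates is likely to be exhausted.

**Lemma 3.** *Let $x$ be a $(\lambda,\varepsilon)$-plan with $\varepsilon>0$. Let $\kappa\ge1$, $0<\rho<1$ and $a=\kappa\varepsilon/(1-\rho)$, and assume*

$$a<1,\qquad ae^{1-a}\le\rho\lambda.\tag{4}$$

*If all starting distributions for offers $1,\dots,t$ satisfy $s\le\kappa\pi$, then*

$$P(W\subseteq D_t)\le(\rho\lambda)^{|W|}\qquad\text{for every }W\subseteq S.$$

**Proof.** Put $\gamma=1/a$ and $\beta=\kappa(\gamma-1)/(1-\rho)$. Then $\beta\varepsilon=1-a$, so $e^{\beta\varepsilon}/\gamma\le\rho\lambda$. We show by induction on $t$ that

$$E\,\gamma^{|A\cap D_t|}\le e^{\beta L_t(A)}\qquad\text{for all }A\subseteq S.\tag{5}$$

This is trivial for $t=0$. Assume it for $t-1$, and write $D=D_{t-1}$ and $L=L_{t-1}$. For disjoint $A,W\subseteq S$, apply the hypothesis to $A\cup W$ and use (2):

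$$E\big[\gamma^{|A\cap D|}\mathbf 1\{W\subseteq D\}\big]\le\gamma^{-|W|}E\,\gamma^{|(A\cup W)\cap D|}\le e^{\beta L(A)}(\rho\lambda)^{|W|}.\tag{6}$$

Now

$$\gamma^{|A\cap D_t|}-\gamma^{|A\cap D|}=(\gamma-1)\,\gamma^{|A\cap D|}\,\mathbf 1\{\text{offer }t\text{ goes to }A\}.$$

Condition on $Y_t$, the ring and the starting point $j$. If the ring misses $A$, the right side is zero. Otherwise let $l$ be the first element of $A$ at or after $j$. The offer can go to a member of $A$, whether $l$ or a later one, only if $j$ leads to $l$ and $W(j,l)\subseteq D$. Since $W(j,l)$ is disjoint from $A$, inequality (6) applies.

Average over $j$, grouping the terms by $l$ and using (3) with $m_0=0$. Given $Y_t$ and the ring, the expected increment is at most

$$(\gamma-1)\,e^{\beta L(A)}\frac{\kappa}{1-\rho}\,\pi(A)=\beta\,e^{\beta L(A)}\pi(A).$$

The mean of $\pi(A)$ is $L_t(A)-L(A)$. Hence

$$E\,\gamma^{|A\cap D_t|}\le e^{\beta L(A)}\big[1+\beta\big(L_t(A)-L(A)\big)\big]\le e^{\beta L_t(A)},$$

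which proves (5). Markov's inequality, applied to (5) with $A=W$, gives the lemma. ∎

Probing distorts the starting distribution. We now correct for the distortion in advance.

**Lemma 4.** *For every $(\lambda,\lambda/11)$-plan $x$ there is a probing policy with*

$$P(\text{offer }t\text{ goes to }i\mid Y_t=y)=x_t(i\mid y)\qquad\text{for all }t,\ y\text{ and }i\in S\cup\{0\}.\tag{7}$$

*Its rule for offer $t$ is constructed from $x_1,\dots,x_t$ only.*

**Proof.** Take $\varepsilon=\lambda/11$, $\kappa=1/(1-\varepsilon)\le11/10$ and $\rho=9/20$. Then $a\le2/11$ and $\kappa=1+\kappa\varepsilon\le e^{a}$. Therefore

$$ae^{1-a}=\frac{e\varepsilon}{1-\rho}\,\kappa e^{-a}\le\frac{e\lambda}{6.05}<0.45\lambda,$$

and (4) holds.

Suppose starting distributions with $s\le\kappa\pi$ have been chosen so that (7) holds before time $t$. This determines the law of $D_{t-1}$. Fix a ring, and let $K(j,l)$ be the probability that the walk from $j$ stops at $l$. The rows of $K$ sum to one. For a candidate $l$, equation (7) at the earlier times gives

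$$K(l,l)=1-L_{t-1}(\{l\})\ge1/\kappa,$$

while $K(0,0)=1$ if the dummy is on the ring. For $j\ne l$, Lemma 3 gives $K(j,l)\le(\rho\lambda)^{|W(j,l)|}$ if $j$ leads to $l$, and otherwise $K(j,l)=0$.

On the box $0\le s\le\kappa\pi$ define

$$\Psi(s)(l)=\frac{1}{K(l,l)}\Big(\pi(l)-\sum_{j\ne l}s(j)K(j,l)\Big).$$

By (3) with $m_0=1$, the sum lies between zero and $\kappa\rho\,\pi(l)/(1-\rho)\le0.9\,\pi(l)$. Thus $\Psi$ maps the box into itself, and by Brouwer's theorem it has a fixed point $s$.

The fixed point satisfies $\sum_js(j)K(j,l)=\pi(l)$ for every $l$. Summing over $l$ shows that $s$ is a probability distribution. With this starting distribution, the walk stops at $l$ with probability exactly $\pi(l)$. Averaging over the rings gives (7) at time $t$. ∎

**Theorem 1.** (Simulation of foresight). *Let $T$ be a 12-thin sublist of $S$. For every clairvoyant rule on $T$ there is a policy on $S$ such that, for all $t$, $y$ and $i$,*

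$$P(\text{the policy gives offer }t\text{ to }i\mid Y_t=y)=P(\text{the rule gives offer }t\text{ to }i\mid Y_t=y).$$

*In particular, $V(S)\ge E\,H(T)$. The number 12 may be replaced by $1+11u$, where $0<u\le1$, if the rule assigns each $i$ with probability at most $uP(i\in T)$.*

**Proof.** Let $c=1+11u$, where $u=1$ is always admissible. Then $\lambda=1-1/c=11u/c$, so the plan of Lemma 1 is a $(\lambda,\lambda/11)$-plan. Apply Lemma 4. The expected reward depends only on the probabilities in (7). ∎

**Theorem 2.** (Length of the list). *For independent, identically distributed candidates, and all $M,N\ge1$ and $\nu>0$,*

$$V_{12N+M-1}\ge H_N\qquad\text{and}\qquad\tilde V(12\nu)\ge\tilde H(\nu).$$

**Proof.** Condition on the long list. In the first case let $T$ be a uniform $N$-subset of it. In the second, retain each candidate with probability $1/12$. Theorem 1 gives $V(S)\ge E[H(T)\mid S]$. Unconditionally, $T$ is a list of independent draws from the population, of length $N$ or of Poisson length with mean $\nu$. ∎

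**Remarks.** Theorem 1 preserves the distribution of each offer's match level and each candidate's probability of being served. If $M\le N$ and the clairvoyant places every offer, so does the policy. The first inequality of Theorem 2 therefore has a counterpart for arbitrary bounded costs with no rejections: the expected cost of the policy is at most that of the clairvoyant.

Theorem 2 also places the sequential value between two values of a static assignment problem:

$$\tilde H(\nu/12)\le\tilde V(\nu)\le\tilde H(\nu).$$

Integrating $\tilde H(\nu)-\tilde H(\nu/12)$ against $d\nu/\nu$ and cancelling the overlap gives

$$\int_0^\infty\big(\tilde H(\nu)-\tilde V(\nu)\big)\frac{d\nu}{\nu}\le(\ln12)\,\sup_\nu\tilde H(\nu).$$

So in any one process, foresight can be worth a fixed share of the attainable reward on only a bounded number of scales of list length.

## 2. SPECIAL CASES AND FURTHER COMMENTS

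### 2.1. The Stationary Case

Call the process *stationary* if the offers are identically distributed and $w_t$ does not depend on $t$. This is the undiscounted SAMP. Here a simpler policy applies, and it needs only samples from the offer distribution.

**Rehearsal Policy.** When offer $t$ arrives, draw a sublist $T_t$ of the waiting candidates and $M-1$ fictitious offers. Insert the real offer among them at a uniformly random position. Compute an optimal assignment of these $M$ offers to $T_t$, by a rule that does not know which offer is real. Treat the real offer as that assignment does.

The rehearsal step is taken from Chen et al. (2023), and part (a) below is a small modification of their argument; see also Gupta et al. (2019). The rescaling in part (b) is in the spirit of Blikstad et al. (2024).

**Theorem 3.** *Let the process be stationary.*

*(a) If $M=N$, $|S|=2N-1$ and $T$ is a uniform $N$-subset of $S$, then $V(S)\ge E\,H(T)$. Hence $V_{2N-1}\ge H_N$.*

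*(b) For any $M$ and $S$, if $T$ contains each candidate independently with probability $M/(2M-1)$, then $V(S)\ge E\,H(T)$. Hence $\tilde V(2\nu)\ge\tilde H(\nu)$.*

**Proof.** Given $T_t$, the $M$ offers of a rehearsal are independent and identically distributed. The position of the real one is uniform and independent of them. So the real offer earns $H(T_t)/M$ on average, and it goes to any given member of $T_t$ with probability at most $1/M$. It suffices to arrange that $E\,H(T_t)\ge E\,H(T)$ for each $t$.

(a) Let $T_t$ be a uniform $N$-subset of the $2N-t$ waiting candidates. As rewards are nonnegative, we may use optimal assignments that place all $N$ offers. Each member of $T_t$ then receives the real offer with probability exactly $1/N$, so the departing candidate is uniform among those waiting. By induction the waiting set is a uniform subset of $S$ of its size. Thus $T_t$ has the law of $T$.

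(b) Include each waiting candidate in $T_t$ independently with probability $\theta_t=M/(2M-t)$. Then $\theta_M=1$, and

$$\theta_{t+1}(1-\theta_t/M)=\theta_t\qquad\text{for }t<M.$$

Let $F(U,\theta)$ be the mean of $H$ over sublists that retain each member of $U$ independently with probability $\theta$. The value of an optimal assignment is a nondecreasing submodular function of the set of candidates (Shapley 1962), and hence so is $H$.

Condition on the set $U$ waiting at time $t<M$. Let $h_i\le\theta_t/M$ be the probability that $i$ receives offer $t$. The function $G(B)=F(U\setminus B,\theta_{t+1})$ is submodular in $B\subseteq U$. At most one candidate departs, so

$$E[H(T_{t+1})\mid U]=G(\varnothing)+\sum_{i\in U}h_i\big(G(\{i\})-G(\varnothing)\big).$$

By submodularity, this is at least $E\,G(B)$, where $B$ contains each $i$ independently with probability $h_i$. But $E\,G(B)$ is the mean of $H$ over a sublist that contains each $i\in U$ independently with probability $\theta_{t+1}(1-h_i)\ge\theta_t$. By monotonicity it is at least $F(U,\theta_t)=E[H(T_t)\mid U]$. Thus $E\,H(T_t)$ is nondecreasing in $t$, and $T_1$ has the law of $T$.

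The statements about random lists follow as in Theorem 2, using $M/(2M-1)\ge1/2$ in (b). ∎

### 2.2. A Polynomial-Time Policy

Lemma 4 uses the exact law of $D_{t-1}$, which may be hard to compute. If only the reward matters, an explicit starting distribution will do.

**Theorem 4.** *Suppose the offers have finite supports, listed explicitly, and all probabilities and rewards are rational. One can compute in polynomial time a randomized policy on $S$ whose expected reward is at least $E\,H(T)$ for every 30-thin $T$. Such policies achieve the bounds of Theorem 2 with 30 in place of 12.*

**Proof.** Let $\lambda=29/30$ and $\varepsilon=1/30$. Find a $(\lambda,\varepsilon)$-plan maximizing

$$\sum_t\sum_{i\in S}E\big[w_t(i,Y_t)\,x_t(i\mid Y_t)\big].$$

By Lemma 1 the maximum is at least $E\,H(T)$. The constraints (1) can be separated by sorting. Therefore both this linear program and the decompositions of Lemma 2 can be computed in polynomial time (Grötschel, Lovász and Schrijver 1988).

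Run the probing policy with the following start. Draw two elements independently from $\pi$, and begin at the one with the larger reward, taking the first in a tie. Then $s\le2\pi$. With $\kappa=2$ and $\rho=1/4$ we have $a=8\lambda/87$ and $ea<\lambda/4$, so Lemma 3 applies.

Fix $t$, $y$, the ring and a level $v$. Let $B=\{j\in C:w_t(j,y)<v\}$ and $b=\pi(B)$. We claim that the walk stops in $B$ with probability at most $b$. This is clear if $B$ is empty, so assume it is not.

The walk starts in $B$ with probability $b^2$. If it starts at $j\notin B$, it can stop in $B$ only by reaching the first element $l$ of $B$ after $j$. By Lemma 3 and (3) with $m_0=1$, the total probability of this is at most $2b/3$. It is also at most $(1-b^2)/4$, because the starting candidate must already be assigned. So the walk stops in $B$ with probability at most

$$b^2+\min\big\{2b/3,\ (1-b^2)/4\big\}.$$

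The first term of the minimum makes this at most $b$ when $b\le1/3$. The second does so when $b\ge1/3$, since $(3b-1)(b-1)\le0$.

Thus the reward of the walk stochastically dominates the reward of a draw from $\pi$. The policy therefore earns at least the value of the linear program. ∎

### 2.3. How Long the List Must Be

The constants of Theorem 3 cannot be improved even in a very simple SAMP. Call a process *uniform* if all attributes, of candidates and offers alike, are independent and uniform on $Q$ values, and the undiscounted reward is 1 when some attribute agrees and 0 otherwise.

**Proposition 1.** *(a) For any $M\le N$ there is a uniform process with $V_{N+M-2}<H_N$.*

*(b) For any $c<2$ there are $M$, $\nu$ and a uniform process with $\tilde V(c\nu)<\tilde H(\nu)$.*

**Proof.** Fix $0<\eta<1$, put $p=\lfloor Q\ln(1/\eta)\rfloor$, and let $Q\to\infty$. Call a candidate and an offer *incompatible* if no attribute agrees. Take any $k$ candidate–offer pairs. At a single attribute their agreement events have probability $1/Q$ and are pairwise independent, so none occurs with probability $1-k/Q+O(Q^{-2})$. Hence all $k$ pairs are incompatible with probability tending to $\eta^k$.

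Define the *shortfall* as $M$ minus the total reward. Consider a policy with $n\ge M-1$ candidates. Either it incurs a shortfall before the last offer, or exactly $n-M+1$ candidates await that offer. In the latter case the last offer is incompatible with all of them with probability at least $(1-(n-M+1)/Q)^p$. So, in the limit, the expected shortfall is at least

$$\eta^{\,n-M+1}.\tag{8}$$

Now consider a clairvoyant with $N\ge M$ candidates. By Hall's theorem, a shortfall requires, for some $k\le M$, that $k$ offers all be incompatible with the same $N-k+1$ candidates. In the limit, the expected shortfall is at most

$$M\sum_{k=1}^M\binom Mk\binom N{k-1}\eta^{\,k(N-k+1)}.\tag{9}$$

Every exponent in (9) is at least $N$.

(a) For $n=N+M-2$, the bound (8) is $\eta^{N-1}$, whereas (9) is $O(\eta^N)$ as $\eta\to0$. Choose $\eta$ small and then $Q$ large.

(b) We may assume $c\ge1$. Put

$$\delta=(2-c)/5,\qquad\eta=e^{-\delta^2/2},\qquad M=\lfloor(1-2\delta)\nu\rfloor,\qquad N=\lceil(1-\delta)\nu\rceil,$$

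and let $\nu$ be large. The Poisson lower-tail bound shows that the clairvoyant has fewer than $N$ candidates with probability at most $\eta^\nu$. Otherwise it can use the first $N$.

The $k$th summand in (9) is at most $(N^2\eta^{N-k+1})^k$, and $N-k+1\ge\delta\nu$. The summands with $k\ge2/\delta$ are therefore at most $\eta^{2\nu-o(\nu)}$. The others are at most $N^{4/\delta}\eta^N$. So the clairvoyant's limiting shortfall is at most $\eta^{(1-\delta)\nu-o(\nu)}$.

The policy has at most $(c+\delta)\nu$ candidates with probability tending to one. By (8), its limiting shortfall is at least $\eta^{(1-2\delta)\nu+O(1)}$, which is larger. Fix a large $\nu$ and then a large $Q$. ∎

For lists of fixed length, the dependence on $M$ is also unavoidable when $M>N$. The following example is of a kind familiar in multi-choice stopping problems (compare Kennedy 1987).

**Example.** Let all candidates be identical, and let $\delta>0$ be small. Offer $t$ is worth $v_t$ with probability $\delta_t=\delta^{2^t}$, and nothing otherwise, where $v_t=1/(\delta_1\cdots\delta_t)$. Measure losses from $\sum_t\delta_tv_t$, the mean worth of all the offers.

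A clairvoyant with one candidate takes the last valuable offer and loses at most

$$\sum_t\delta_tv_t\sum_{\tau>t}\delta_\tau\le M^2\delta^4.$$

A policy with $n<M$ candidates must reject an offer when all are valuable. Let $r_t$ be the probability that, on this sequence, its first rejection occurs at $t$. Its loss is at least $\sum_t\delta_1\cdots\delta_t\,r_tv_t=1$. Hence $V_n<H_1\le H_N$ for small $\delta$.

Together with Proposition 1(a) and Theorem 2, the example shows that the shortest list guaranteeing $H_N$ in every process of Section 1 has length of order $N+M$. It also shows that a fixed number of copies of each candidate cannot play the role of a larger Poisson list.

## 3. THE CASE WHERE CANDIDATES DIE OR CHANGE STATE

Let $Z_1,\dots,Z_M$ be a discrete random sequence, with $Z_t$ revealed just before offer $t$. It may record deaths, new registrations from $S$ and changes in health, and the rewards at time $t$ may depend on $Z_1,\dots,Z_t$. We assume that the sequence is unaffected by the assignments, and that it, the offers and $T$ are mutually independent. Its dependence across time and across candidates is arbitrary.

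The clairvoyant still knows every offer in advance. Its decision on offer $t$, however, may depend on the new sequence only through $Z_1,\dots,Z_t$.

**Theorem 5.** *Let $T$ be 12-thin. For every such clairvoyant rule there is a policy that gives offer $t$ to candidate $i$ with the same conditional probability, given $Y_t$ and $Z_1,\dots,Z_t$, for all $t$ and $i$. The two have the same expected reward. If the rule never assigns an absent candidate, then almost surely neither does the policy.*

**Proof.** Condition on $(Z_1,\dots,Z_M)=z$. The rule becomes a clairvoyant rule in the sense of Section 1. By Lemma 1, its assignment probabilities form an $(11/12,\,1/12)$-plan $x^z$. The array $x^z_t$ depends only on $z_1,\dots,z_t$.

Lemma 4 constructs the rings and starting distributions for offer $t$ from $x^z_1,\dots,x^z_t$. We may therefore choose them as functions of $z_1,\dots,z_t$, which the policy has observed. Equation (7) then holds for every $z$. ∎

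The restriction on the clairvoyant is needed. Suppose a single candidate is alive at time $t$ with probability $2^{-t}$, and earns $2^t$ if assigned then. No policy earns more than 1 on average. A clairvoyant who foresees the death earns $(M+1)/2$, or $(M+1)/(2c)$ when the candidate is retained with probability $1/c$. No constant $c$ works for all $M$.

Table I collects the bounds for independent, identically distributed candidates. For Poisson lists and general independent offers, the best universal factor lies between 2 and 12, and its exact value remains open.

**Table I.** Lists With Which a Policy Matches the Clairvoyant

| Case | Process | Clairvoyant's List | Sufficient | Necessary in the Worst Case |
|---|---|---|---|---|
| 1 | General | $N$ | $12N+M-1$ | $N+M-1$ if $M\le N$; $M$ if $M>N$ |
| 2 | General | Poisson, mean $\nu$ | Mean $12\nu$ | Factor 2, over all $M$ and $\nu$ |
| 3 | Stationary, $M=N$ | $N$ | $2N-1$ | $2N-1$ |
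| 4 | Stationary | Poisson, mean $\nu$ | Mean $2\nu$ | Factor 2, over all $M$ and $\nu$ |
| 5 | General, explicit data, polynomial time | $N$, or mean $\nu$ | $30N+M-1$, or mean $30\nu$ | As in Cases 1 and 2 |
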